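# Full Acceleration from $\log\log\kappa$ Bits of Gradient Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding, compression and inexact inner solvers produce gradients whose error is proportional to their norm. Gradient descent tolerates any relative error $\alpha<1$. Nesterov's optimal complexity $O(\sqrt\kappa\log(1/\epsilon))$, however, has been guaranteed only when $\alpha$ is polynomially small in the condition number $\kappa$, and the largest admissible error has been an open question. We show that for randomized algorithms the answer is inverse polylogarithmic. Our method, SPOT, minimizes any smooth strongly convex function with $O(\sqrt\kappa\log(1/\epsilon))$ expected queries whenever $\alpha\le c/\log^7\kappa$. The error may be any fixed function of the query point, however biased. Since $\alpha=O(1/\log\kappa)$ is necessary, full acceleration takes $\Theta(\log\log\kappa)$ bits of relative accuracy, where the best previous bound was $O(\log\kappa)$. SPOT re-measures averages of past gradients at specially constructed points, and it does so for only a small random sample of those averages.

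## 1 Introduction

Training a regularized convex model means solving

$$\text{minimize } f(w)\quad\text{over } w\in\mathbb R^d, \tag{1}$$

where $f$ is $L$-smooth and $\mu$-strongly convex, with minimizer $w^*$ and condition number $\kappa=L/\mu$. With exact gradients, Nesterov's method [17] reduces the objective gap by a factor $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ queries, which is optimal. A standard model of inexact gradients, due to Polyak [18], gives the algorithm access only to a map $g$ such that

$$\|g(w)-\nabla f(w)\|\le\alpha\|\nabla f(w)\|\qquad\text{for all } w. \tag{2}$$

We say that $g$ has $\log_2(1/\alpha)$ *bits of accuracy*. For example, rounding each coordinate to a $b$-bit significand gives $\alpha=2^{-b}$.

The errors in (2) can be systematic, and momentum lets them build up. Vasin et al. [22] asked how large $\alpha$ can be before the accelerated rate is lost. The known sufficient condition has improved from $\kappa^{-3/4}$ to $\kappa^{-1/2}$, and recently to $\kappa^{-1/4}$. The known obstruction begins only at $1/\log\kappa$ [21]. Measured in bits, the gap between these bounds is exponential (Table 1).

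**Table 1.** Relative error compatible with $O(\sqrt\kappa\log(1/\epsilon))$ queries. Constant factors in $\alpha$ are omitted.

| Result | Relative error $\alpha$ | Bits of accuracy |
|---|---|---|
| Gannot [11], Vasin et al. [22], as summarized in [14] | $\kappa^{-3/4}$ | $\frac34\log_2\kappa$ |
| Kornilov et al. [14] | $\kappa^{-1/2}$ | $\frac12\log_2\kappa$ |
| Tyurin et al. [20], with restarts | $\kappa^{-1/4}$ | $\frac14\log_2\kappa$ |
| **SPOT (randomized, Theorem 1)** | $1/\log^{7}\kappa$ | $7\log_2\log\kappa$ |
| Necessary ([21], Theorem 3) | $1/\log\kappa$ | $\log_2\log\kappa$ |

We close this gap up to a constant factor in the number of bits. The results are as follows.

- In Section 3, we rewrite acceleration as a binary recursion that exposes one averaged gradient per block of iterations.
- In Section 4, we introduce SPOT and prove that it attains Nesterov's complexity, with no extra logarithmic factor, at $\alpha=c/\log^7\kappa$. Without strong convexity, it attains the optimal $O(1/N^2)$ rate at $\alpha=c/\log^7N$.
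- In Section 5, we show that $\alpha=O(1/\log\kappa)$ is necessary for every randomized algorithm in the same model.

Throughout, $g$ is a fixed map. An adversary who knows $f$ and the algorithm may choose it, but the same query always receives the same answer. Our proof uses this property, which deterministic methods such as [14] do not need. All other arithmetic is exact. Our constants are large, and the results are asymptotic.

## 2 Related work

Gradient descent converges linearly under (2) for every $\alpha<1$ [18, 8]. Lessard et al. [15] and Cyrus et al. [6] used semidefinite programming to study how momentum methods trade speed against tolerance of relative error. The analytical guarantees are listed in Table 1. The strongest of them [20] is a complexity of $O(\sqrt T+\alpha^2T)$ for smooth convex minimization, where $T=L\|w_0-w^*\|^2/\epsilon$ and $\alpha$ is bounded away from one. Restarting it gives the entry in the table. In the other direction, Vasin and Gasnikov [21] used potential theory to rule out the $\sqrt\kappa$ rate for a class of gradient methods when $\alpha\log\kappa\to\infty$.

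Other error models behave differently. Additive errors limit the final accuracy [7, 10]. Unbiased multiplicative noise of constant size is compatible with acceleration [13], so the difficulty in (2) lies in the bias.

Our proof uses several known techniques. Sampling the terms of a telescoping sum comes from multilevel Monte Carlo [12, 19], which Asi et al. [4] applied to proximal points and acceleration. Acceleration on top of inexact proximal steps appears in [16], and recursive gluing of convergence certificates appears in [3]. We make gradients small by Allen-Zhu's recursive regularization [1]. It moves the center and shrinks the scale, so that one relative accuracy suffices at every stage, as bit centering does for low-precision iterates [9]. The new ingredients are the audit of an averaged gradient and a recursion in which almost all audits can be skipped.

## 3 Warmup: Acceleration by doubling

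This section is informal. The exact statements that we use are Lemmas 2 and 3.

**Steps.** Suppose for now that gradients are exact and $f$ is $1$-smooth. Fix a small weight $t$ and let $\theta=1-t$. A *step of size* $h$ takes a point $w$ and a target $z$. It returns a point $w^+$ and the slope $u$ of an affine function $\ell\le f$ such that

$$f(w^+)\le\theta f(w)+t\,\ell(z)-\frac h2\|u\|^2. \tag{3}$$

A gradient step from $\theta w+tz$ is a step of constant size, with $\ell$ the tangent at that point. Inequality (3) is all that an accelerated outer loop needs. For $h\mu\le t^2$, such a loop halves the objective gap in $O(1/\sqrt{h\mu})$ steps.

**Doubling.** Two steps can be glued into one that is almost four times as large. The first aims at a blend of $w$ and $z$. The second aims at the same point, shifted against the first slope. The new $\ell$ is a weighted average of the two old ones, and the step size grows by the factor

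$$a=\theta^2(1+\theta)^2\ge4\theta^3.$$

If $t$ is of order $1/\log\kappa$, then $2^j$ queries give a step of size $\Omega(4^j)$ at every relevant depth $j$. The recursion therefore loses only a constant against Nesterov's method.

**The effect of errors.** The slope of a depth-$j$ step is an average of $2^j$ gradients. If these are orthogonal and of equal length, their average is shorter by a factor of about $2^{j/2}$. Their errors can all point the same way, so the relative error of the average can reach $\alpha2^{j/2}$. At $2^j=\sqrt\kappa$ this is $\alpha\kappa^{1/4}$, which agrees with the previous best threshold.

## 4 SPOT: Acceleration with spot checks

To pass this threshold, we need the error in each averaged slope to be small relative to that slope. We first describe an expensive way to achieve this, and then make it cheap.

**Audits.** In (3), we may replace $\ell$ by any other affine minorant that does not decrease the right-hand side. An *audit* looks for a replacement that is the tangent at a single point $y$ and whose slope is close to the measured average. Finding $y$ is a proximal problem. One query at $y$ then measures the new slope with relative error $\alpha$, however much cancellation occurred in the average. Auditing every node of the recursion would keep the error at $\alpha$ on every level.

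**Spot checks.** An audit costs more than the block that it audits, so we perform it only with a small probability $q$ and multiply its correction by $1/q$. Each node then has two measurements. The audited measurement $c$ is usually never computed. The cheap measurement $v$ has the same mean as $c$, and it drives the iterates.

Sampling multiplies the variance of a correction by about $1/q$. To pay for this, the audit penalizes the size of its correction with a weight $M$ proportional to $1/q$. The audit is itself solved by an accelerated method, so its cost grows only like $\sqrt M$. Its expected cost therefore scales like $\sqrt q$, and an inverse polylogarithmic $q$ is enough.

**Algorithm.** Rescale $f$ and $g$ so that $L=1/3$. Set $J=\lceil\log_2(6\kappa)\rceil$ and

$$t=\frac1{10J},\quad q=\frac{10^{-14}}{J^{9}},\quad R=\frac4{t^2},\quad M=\frac{2R}q,\quad \sigma^2=\frac t{12M},\quad s_0=\frac{\sigma^2}{144J^2},$$

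with $\theta$ and $a$ as in Section 3. The routines act on functions

$$H=f+\frac\rho2\|\cdot-x\|^2+\text{const},$$

with a known *weight* $\rho\in[0,2/3]$ and *center* $x$. Such an $H$ is $1$-smooth, and one query evaluates $g_H(y)=g(y)+\rho(y-x)$. For quantities $X_1,X_2$ belonging to two recursive calls, we write

$$\bar X=\frac{\theta X_1+X_2}{1+\theta}.$$

> **Algorithm 1.** $\mathrm{Step}(H,w,z,h)$, which returns $(w^+,v,c)$
>
> 1. If $h\le1/2$, set $y=\theta w+tz$ and $c=g_H(y)$, and **return** $(y-2hc,\ c,\ c)$.
> 2. Set $h_-=h/a$ and $z_1=(\theta w+z)/(1+\theta)$.
> 3. $(w_1,v_1,c_1)\leftarrow\mathrm{Step}(H,\ w,\ z_1,\ h_-)$.
> 4. $(w_2,v_2,c_2)\leftarrow\mathrm{Step}(H,\ w_1,\ z_1-\theta^2h_-v_1/t,\ h_-)$.
> 5. **Audit (deferred):** with $\lambda=h/(\theta t)$ and $\Lambda=(M+1)\lambda$, set
>    $y\leftarrow\mathrm{Settle}\big(H+\frac1{2\Lambda}\|\cdot-z-M\lambda\bar c\|^2\big)$ and $c\leftarrow g_H(y)$.
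> 6. **Spot check:** draw $\chi\sim\mathrm{Bernoulli}(q)$ and set $v=\bar v+(\chi/q)(c-\bar c)$.
> 7. **Return** $(w_2,v,c)$.

> **Algorithm 2.** $\mathrm{Epoch}(H,m,w_0)$, for $m$-strongly convex $H$
>
> 1. Set $s=\min\{t,\max\{s_0,\sqrt{m/2}\}\}$, $h=s^2/m$, $n=\lceil60/s\rceil$ and $p_0=w_0$.
> 2. For $i=0,\dots,n-1$:
>    - $(w_{i+1},v,\cdot)\leftarrow\mathrm{Step}\big(H,\ w_i,\ w_i+\frac st(p_i-w_i),\ h\big)$;
>    - $p_{i+1}\leftarrow p_i-\frac{s}{4m}v$.
> 3. **Return** $\frac1n\sum_{i=0}^{n-1}w_i$.

> **Algorithm 3.** $\mathrm{Settle}(H_0)$, where $H_0$ has weight $\rho_0>0$ and center $x_0$
>
> For $i=0,1,2,\dots$:
> 1. Starting from $x_i$, apply $\mathrm{Epoch}(H_i,\rho_i,\cdot)$ a total of $17J$ times. Call the result $y_i$.
> 2. If $\rho_i\ge1/3$, **return** $y_i$.
> 3. Set $H_{i+1}=H_i+\frac{\rho_i}2\|\cdot-y_i\|^2$. Its weight is $\rho_{i+1}=2\rho_i$ and its center is $x_{i+1}=(x_i+y_i)/2$.

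SPOT is the iteration $w_k=\mathrm{Epoch}(f,\mu,w_{k-1})$.

**Efficient implementation.** Line 5 of Step is evaluated only when its result is needed, and the result is then stored. When $\chi=0$, line 6 needs neither $c$ nor $\bar c$. When $\chi=1$, it triggers the audit of the current node and all outstanding audits below it, from the bottom up. Give each audit its own independent random seed. Because $g$ is a fixed map, postponing an audit does not change its result. We can therefore analyze convergence as if every audit were performed, and pay only for those that are triggered.

**Theory.** Our main result is that SPOT keeps the optimal rate.

**Theorem 1.** *Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $g$ satisfy (2) with*

$$\alpha\le10^{-12}\,\lceil\log_2(6\kappa)\rceil^{-7}. \tag{4}$$

*Then $K$ iterations of SPOT make $O(K\sqrt\kappa)$ queries in expectation, and*

$$\mathbb E\,[f(w_K)-f(w^*)]\le4^{-K}\big(f(w_0)-f(w^*)\big).$$

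The hidden constant is absolute, and no function values are used. Thus $7\log_2\log\kappa+O(1)$ bits of accuracy suffice for Nesterov's complexity in any dimension. The same routines also work without strong convexity.

**Theorem 2.** *Let $f$ be convex and $L$-smooth with a minimizer $w^*$. Choose $\kappa=2^K$ and assume (4). For $k=1,\dots,K$, set $\rho_k=2^{-k}L$ and*

$$w_k=\mathrm{Epoch}\Big(f+\frac{\rho_k}2\|\cdot-w_0\|^2,\ \rho_k,\ w_{k-1}\Big).$$

*This makes $O(\sqrt\kappa)$ queries in expectation, and $\mathbb E\,[f(w_K)-f(w^*)]\le2L\|w_0-w^*\|^2/\kappa$.*

## 5 Lower bound

The number of bits in Theorem 1 is optimal up to a constant factor. The threshold $1/\log\kappa$ and the use of potential theory are due to Vasin and Gasnikov [21]. We prove a version for arbitrary randomized algorithms and fixed oracles, so that both bounds hold in the same model.

**Theorem 3.** *Let $0<\alpha<1$ and $\kappa\ge4$, and set*

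$$\gamma=\frac{\pi}{2(\pi-\arcsin\alpha)},\qquad \varrho=\frac{\kappa^\gamma-1}{\kappa^\gamma+1}.$$

*Fix $N$ and let $d$ be large enough. For every randomized algorithm making at most $N$ queries, there are a quadratic $f$ with Hessian spectrum in $[1,\kappa]$ and $\|w^*\|=1$, and a map $g$ satisfying (2), such that the output $\hat w$ has $\|\hat w-w^*\|\ge\varrho^N/2$ with probability at least $9/10$.*

*Consequently, suppose that an algorithm achieves $\mathbb E[f(\hat w)-f(w^*)]\le\epsilon\,(f(0)-f(w^*))$ with at most $C\sqrt\kappa\ln(1/\epsilon)$ expected queries, for all $\epsilon\le1/2$ and all instances. Then $\alpha\le2\pi\ln(128C)/\ln\kappa$.*

## 6 Conclusion

For randomized algorithms and a fixed gradient oracle, $\Theta(\log\log\kappa)$ bits of relative accuracy are necessary and sufficient for Nesterov's rate. We have not determined the exact power of $\log\kappa$ in the threshold, which lies between $1$ and $7$. Our upper bound does not cover oracles whose answers depend on the query history, because a postponed audit could then return a different result.

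## Appendix A: Proofs

We begin with five lemmas. Lemmas 2–4 each analyze one routine under an assumption about the routines that it calls. Lemma 5 removes these assumptions by induction and counts queries.

Since $J\ge3$, the parameter choices and (4) give $M=8\cdot10^{16}J^{11}$, $1/s_0=1.3824\cdot10^{21}J^{14}$, and

$$t\le\tfrac1{30},\quad 3.6\le4\theta^3\le a\le4,\quad 6M\sigma^2=\tfrac t2,\quad 122\alpha^2\le s_0\le\sigma^2,\quad 4^{-17J}\le\frac{s_0}{3\kappa}. \tag{5}$$

For a function $H$ of the form in Section 4, let $y^*$ be its minimizer, and write

$$\Delta(w)=H(w)-H(y^*),\qquad D=\|\nabla f(y^*)\|.$$

We call $\mathrm{Epoch}(H,m,w_0)$ *legal* if $H$ is $m$-strongly convex, its weight is at most $m$, and $1/(3\kappa)\le m\le2/3$. We call $\mathrm{Settle}(H)$ *legal* if the weight of $H$ lies in $[1/(3\kappa),1/3]$. Our goal is to show that the outputs $w$ and $y$ of legal calls satisfy, respectively,

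$$\mathbb E\,\Delta(w)\le\tfrac14\Delta(w_0)+2s_0D^2/m, \tag{E}$$

$$\mathbb E\|\nabla H(y)\|^2\le\sigma^2\,\mathbb E\|\nabla f(y)\|^2. \tag{S}$$

The proof of Lemma 5 shows that the recursion has bounded depth. Every random variable in the upper bound therefore takes finitely many values.

**Lemma 1.** *Let $P$ be convex and differentiable, and let $Q=P+\frac\rho2\|\cdot-x\|^2+\mathrm{const}$ with $\rho\ge0$. Then for all $y,y'$,*

$$\|\nabla P(y)-\nabla P(y')\|\le\|\nabla Q(y)-\nabla Q(y')\|.$$

*In particular, $\big|\|\nabla f(y)\|-D\big|\le\|\nabla H(y)\|$, and*

$$\|g_H(y)-\nabla H(y)\|^2\le\alpha^2\|\nabla f(y)\|^2,\qquad \|\nabla f(y)\|^2\le2\big(\|\nabla H(y)\|^2+D^2\big). \tag{6}$$

*Proof.* The two gradient differences differ by $\rho(y-y')$. By convexity, this vector has nonnegative inner product with $\nabla P(y)-\nabla P(y')$, which proves the first claim. For the rest, take $P=f$, $Q=H$ and $y'=y^*$, and use (2). ∎

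For a call to Step, let $y$ be the point in line 1 or line 5, and let $\ell$ be the tangent to $H$ at $y$. Define

$$u=\nabla H(y),\qquad e=c-u,\qquad \xi=v-c.$$

Thus $e$ is the oracle error and $\xi$ is the sampling noise.

**Lemma 2.** *Suppose that every audit in the recursion tree of $\mathrm{Step}(H,w,z,h)$ satisfies (S) conditionally on its input. Then $\mathbb E\,\xi=0$ and*

$$\mathbb E\,H(w^+)\le\theta H(w)+\mathbb E\Big[t\,\ell(z)-\frac h2\big(\|u\|^2+R\|\xi\|^2\big)\Big]+\frac h2\,\beta D^2, \tag{7}$$

*where $\beta=4\alpha^2$ if $h\le1/2$, and $\beta=1$ otherwise.*

*Proof.* If $h\le1/2$, then $\xi=0$ and $H(y)=\ell(y)\le\theta H(w)+t\ell(z)$. By smoothness and $2h\le1$,

$$H(y-2hc)\le H(y)-2h\langle u,c\rangle+h\|c\|^2=H(y)-h\big(\|u\|^2-\|e\|^2\big).$$

Now (7) follows from (6) and $2\alpha^2\le1/2$.

Suppose that $h>1/2$ and that the lemma holds for both recursive calls. We treat the gluing, the audit and the spot check in turn.

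*Gluing.* Apply (7) to the second call conditionally on the first, and then to the first call. Using $\beta\le1$,

$$\mathbb E\,H(w_2)\le\theta^2H(w)+\mathbb E\Big[t(1+\theta)\bar\ell(z_1)-\frac{h_-}2Q\Big]+h_-D^2,$$

where

$$Q=\theta\|u_1\|^2+\|u_2\|^2+2\theta^2\langle u_2,v_1\rangle+R\big(\theta\|\xi_1\|^2+\|\xi_2\|^2\big).$$

The function $\bar\ell$ is affine and lies below $H$, so $(1+\theta)\bar\ell(z_1)\le\theta H(w)+\bar\ell(z)$. Also $\theta^2+t\theta=\theta$. We compare $Q$ with

$$Q'=\theta(1+\theta)^2\big(\|\bar u\|^2+M\|\bar e\|^2+R\|\bar\xi\|^2\big).$$

Conditionally on everything in the first call, including its audits, $\xi_2$ has mean zero. Hence $\mathbb E\langle\xi_1,\xi_2\rangle=0$. Substituting $v_1=u_1+e_1+\xi_1$ gives

$$\begin{aligned}\mathbb E[Q-Q']=\mathbb E\Big[&(\theta-\theta^3)\big(\|u_1\|^2+R\|\xi_1\|^2\big)+t\big(\|u_2\|^2+R\|\xi_2\|^2\big)\\&+2\theta^2\langle u_2,e_1+\xi_1\rangle-\theta M\|\theta e_1+e_2\|^2\Big].\end{aligned}$$

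We have $\theta-\theta^3\ge t$ and $tR=4/t\le M$. The slope $u_2$ may depend on $\xi_1$, so we bound the cross term pointwise:

$$2|\langle u_2,e_1+\xi_1\rangle|\le\frac t2\|u_2\|^2+\frac4t\|e_1\|^2+\frac4t\|\xi_1\|^2.$$

It follows that

$$\mathbb E[Q-Q']\ge\sum_{i=1}^2\mathbb E\Big[\frac t2\|u_i\|^2-3M\|e_i\|^2\Big]\ge-tD^2,$$

where the last step uses (6) and $6M\alpha^2\le t/2$. Since $\theta(1+\theta)^2h_-=t\lambda$, we obtain

$$\mathbb E\,H(w_2)\le\theta H(w)+t\,\mathbb E\Big[\bar\ell(z)-\frac\lambda2\big(\|\bar u\|^2+M\|\bar e\|^2+R\|\bar\xi\|^2\big)\Big]+\Big(1+\frac t2\Big)h_-D^2. \tag{8}$$

*The audit.* Let $r=u+(y-z-M\lambda\bar c)/\Lambda$, which is the gradient at $y$ of the function passed to Settle. Rearranging,

$$z-y=\lambda u+M\lambda(u-\bar c)-\Lambda r.$$

Since $\ell(y)=H(y)\ge\bar\ell(y)$, we have $\ell(z)-\bar\ell(z)\ge\langle u-\bar u,z-y\rangle$. Expand this inner product using

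$$\begin{aligned}2\langle u-\bar u,u\rangle&=\|u-\bar u\|^2+\|u\|^2-\|\bar u\|^2,\\ 2\langle u-\bar u,u-\bar c\rangle&=\|u-\bar u\|^2+\|u-\bar c\|^2-\|\bar e\|^2,\\ -2\langle u-\bar u,r\rangle&\ge-\|u-\bar u\|^2-\|r\|^2.\end{aligned}$$

The terms in $\|u-\bar u\|^2$ cancel because $\Lambda=(M+1)\lambda$. What remains is

$$\bar\ell(z)-\frac\lambda2\big(\|\bar u\|^2+M\|\bar e\|^2\big)\le\ell(z)-\frac\lambda2\big(\|u\|^2+M\|u-\bar c\|^2-(M+1)\|r\|^2\big). \tag{9}$$

*The spot check.* We have $\xi=\bar\xi+(\chi/q-1)(c-\bar c)$, and $\chi$ is independent of $(\bar\xi,c,\bar c)$. Therefore $\mathbb E\,\xi=0$. Using $M=2R/q$,

$$R\,\mathbb E\|\xi\|^2\le R\,\mathbb E\|\bar\xi\|^2+\frac Rq\,\mathbb E\|c-\bar c\|^2\le\mathbb E\big[R\|\bar\xi\|^2+M\|u-\bar c\|^2+M\|e\|^2\big]. \tag{10}$$

By (S), (6) and $\alpha\le\sigma$,

$$\mathbb E\big[M\|e\|^2+(M+1)\|r\|^2\big]\le3M\sigma^2\,\mathbb E\|\nabla f(y)\|^2\le\frac t2\big(\mathbb E\|u\|^2+D^2\big). \tag{11}$$

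Substituting (9)–(11) into (8), with $t\lambda=h/\theta$, gives

$$\mathbb E\,H(w_2)\le\theta H(w)+\mathbb E\Big[t\,\ell(z)-\frac h{2\theta}\Big(\big(1-\tfrac t2\big)\|u\|^2+R\|\xi\|^2\Big)\Big]+\Big(\frac{1+t/2}a+\frac t{4\theta}\Big)hD^2.$$

Here $1-t/2\ge\theta$, and the coefficient of $hD^2$ is below $1/2$ by (5). This proves (7). ∎

**Lemma 3.** *A legal call to Epoch satisfies (E), provided that its calls to Step satisfy the conclusion of Lemma 2.*

*Proof.* We have $s_0\le s\le t$ and $n+3\le61/s$. If $h>1/2$, then $s>\sqrt{m/2}$, which forces $s=s_0$. Hence $\beta\le s_0/s$ in both cases of Lemma 2.

Let $\Phi_i=\Delta(w_i)+2m\|p_i-y^*\|^2$, and condition on the first $i$ iterations. For the target $z$ used in iteration $i$,

$$t\,\ell(z)=(t-s)\ell(w_i)+s\,\ell(p_i)\le(t-s)H(w_i)+sH(y^*)+s\langle u,p_i-y^*\rangle.$$

The update of $p_i$ gives

$$2m\|p_{i+1}-y^*\|^2=2m\|p_i-y^*\|^2-s\langle v,p_i-y^*\rangle+\frac h8\|v\|^2.$$

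We combine these with (7), using $v=u+e+\xi$, $\mathbb E\,\xi=0$, and the inequalities

$$\|v\|^2\le3\big(\|u\|^2+\|e\|^2+\|\xi\|^2\big),\qquad s|\langle e,p_i-y^*\rangle|\le\frac{2m}n\|p_i-y^*\|^2+\frac{nh}8\|e\|^2.$$

The terms in $\|\xi\|^2$ have a negative total coefficient and can be dropped. The result is

$$\mathbb E\,\Phi_{i+1}\le\Big(1+\frac1n\Big)\Phi_i-s\Delta(w_i)+\frac h8\,\mathbb E\big[(n+3)\|e\|^2-\|u\|^2\big]+\frac{hs_0}{2s}D^2.$$

By (5) and (6), $(n+3)\|e\|^2\le\|u\|^2+(s_0/s)D^2$. Since $h/s=s/m$, taking full expectations gives

$$\mathbb E\,\Phi_{i+1}\le\Big(1+\frac1n\Big)\mathbb E\,\Phi_i-s\,\mathbb E\,\Delta(w_i)+\frac{5ss_0D^2}{8m}.$$

Multiply by $(1+1/n)^{-(i+1)}\in[1/3,1]$ and sum over $i<n$. This yields

$$\frac1n\sum_{i<n}\mathbb E\,\Delta(w_i)\le\frac{3\Phi_0}{ns}+\frac{15s_0D^2}{8m}.$$

Strong convexity gives $\Phi_0\le5\Delta(w_0)$, and $ns\ge60$. Convexity of $H$ now gives (E). ∎

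**Lemma 4.** *A legal call to Settle has at most $J-1$ stages, and all of its calls to Epoch are legal. If these calls satisfy (E), then it satisfies (S).*

*Proof.* Let $k$ be the index of the last stage. Since $\rho_0\ge1/(3\kappa)$, we have $k\le\lceil\log_2\kappa\rceil\le J-2$. All weights are below $2/3$, so the calls to Epoch are legal.

Let $y_i^*$ minimize $H_i$, and set $D_i=\|\nabla f(y_i^*)\|$ and $d_i=\rho_i\|y_i-y_i^*\|$. Condition on the stages before $i$. Optimality gives $\|x_i-y_i^*\|=D_i/\rho_i$, so the initial gap of stage $i$ is at most $D_i^2/(2\rho_i^2)$. By (E) and (5), the expected final gap is at most

$$4^{-17J}\frac{D_i^2}{2\rho_i^2}+\frac83\cdot\frac{s_0D_i^2}{\rho_i}\le\frac{4s_0D_i^2}{\rho_i}.$$

By strong convexity, the conditional expectation of $d_i^2$ is at most $8s_0D_i^2$. Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$ and $\eta=3\sqrt{s_0}=\sigma/(4J)$. We have shown that $|d_i|_2\le\eta|D_i|_2$.

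For $i<k$, we have $\|\nabla H_{i+1}(y_i^*)\|=d_i$ and $\nabla H_{i+1}(y_{i+1}^*)=0$. Apply Lemma 1 with $Q=H_{i+1}$, first for $P=f$ and then for $P=H_0$. This gives

$$D_{i+1}\le D_i+d_i,\qquad \|\nabla H_0(y_{i+1}^*)-\nabla H_0(y_i^*)\|\le d_i.$$

In particular, $|D_i|_2\le(1+\eta)^iD_0\le2D_0$. At the last stage, $H_0$ is $2\rho_k$-smooth, so $\|\nabla H_0(y_k)-\nabla H_0(y_k^*)\|\le2d_k$. Summing from $\nabla H_0(y_0^*)=0$,

$$|\nabla H_0(y_k)|_2\le(k+2)\,\eta\cdot2D_0\le\sigma D_0/2.$$

Lemma 1 also gives $D_0\le|\nabla f(y_k)|_2+|\nabla H_0(y_k)|_2$. Since $\sigma\le1$, it follows that $D_0\le2|\nabla f(y_k)|_2$, which proves (S). ∎

**Lemma 5.** *Every legal call $\mathrm{Epoch}(H,m,w_0)$ satisfies (E). With deferred audits, it makes at most $610(J+m^{-1/2})$ queries in expectation.*

*Proof.* If $h\le1/2$, there are no audits. Lemmas 2 and 3 give (E), and the number of queries is

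$$n\le61\big(1/t+\sqrt{2/m}\big)\le610(J+m^{-1/2}).$$

This covers all $m\ge2s_0^2$. For smaller $m$ we use downward induction, assuming the lemma for all $m'\ge2m$. In this case $s=s_0$ and $h=s_0^2/m>1/2$.

*Correctness.* Consider an internal node of a Step tree, with step size $h'\in(1/2,h]$. Its audit has

$$\frac M{2t}\le\Lambda\le\frac{2Mh'}t\le\frac{2Ms_0^2}{tm}\le\frac1{2m}.$$

The function passed to Settle has weight $\rho+1/\Lambda$, where $\rho\le m<2s_0^2$ is the weight of $H$. This lies in $[2m,1/3]$. The call is therefore legal, and it invokes Epoch only with parameters $m'\ge2m$. The induction hypothesis and Lemma 4 give (S). Lemmas 2 and 3 then give (E).

*Size of a tree.* The height $j$ of a Step tree is the least integer with $ha^{-j}\le1/2$. Since $2h\le6\kappa\le2^J$, we have $j\le J$. Minimality gives $a^j<8h$, so

$$4^j\le a^j\theta^{-3j}\le\frac{8h}{1-3Jt}\le16h.$$

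The tree thus has $2^j\le4\sqrt h$ leaves, each of which makes one query.

*Cost of one audit.* A node of height $i\ge1$ has $h'\le4^i/2$, so

$$\sqrt\Lambda\le2^i\sqrt{M/t}\le9\cdot10^8J^62^i.$$

Its call to Settle has fewer than $J$ stages, and stage $l$ has weight at least $2^l/\Lambda$. By the induction hypothesis, for any input the expected cost of this audit is at most

$$1+17J\cdot610\Big(J^2+\sqrt\Lambda\sum_{l\ge0}2^{-l/2}\Big)\le4\cdot10^{13}J^72^i.$$

This count excludes the audits of the node's descendants, which are charged to those nodes.

*Cost of all audits.* An audit is triggered only if $\chi=1$ at its node or at an ancestor in the same tree. This has probability at most $Jq$. These coins and the input of the audit are jointly independent of the audit's own seed. There are $2^{j-i}$ nodes of height $i$, so the expected cost of all audits in the tree is at most

$$\sum_{i=1}^j2^{j-i}\cdot Jq\cdot4\cdot10^{13}J^72^i\le0.4\cdot2^j.$$

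Each of the $n$ iterations of Epoch therefore costs at most $2\cdot2^j\le8\sqrt h$ queries in expectation. The total is at most $(61/s_0)\cdot8s_0/\sqrt m=488/\sqrt m$. ∎

We can now prove the theorems.

**Proof of Theorem 1.** After rescaling, $\mu=1/(3\kappa)$. The call $\mathrm{Epoch}(f,\mu,\cdot)$ is legal with weight zero, and $D=\|\nabla f(w^*)\|=0$. By Lemma 5, each iteration reduces the expected gap by a factor of at least four and costs at most $610(J+\sqrt{3\kappa})=O(\sqrt\kappa)$ expected queries. ∎

**Proof of Theorem 2.** We follow the decreasing-regularization argument of [2]. Write

$$H_k=f+\frac{\rho_k}2\|\cdot-w_0\|^2,\qquad B=\|w_0-w^*\|,\qquad f^*=f(w^*).$$

We have $f^*\le\min H_k\le f^*+\rho_kB^2/2$. The minimizer of $H_k$ therefore lies within $B$ of $w_0$, and $D\le\rho_kB$.

We claim that $\mathbb E\,H_k(w_k)-f^*\le2\rho_kB^2$. For $k=0$, with $\rho_0=L$, this follows from smoothness. For $k\ge1$, the call to Epoch is legal and $H_k\le H_{k-1}$, so (E) gives

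$$\mathbb E\,H_k(w_k)-f^*\le\frac{\rho_kB^2}2+\frac14\cdot2\rho_{k-1}B^2+2s_0\rho_kB^2\le2\rho_kB^2.$$

Since $f\le H_K$ and $\rho_K=L/\kappa$, the accuracy bound follows. The expected number of queries is at most

$$\sum_{k=1}^K610\big(J+\sqrt{3\cdot2^k}\big)=O(\sqrt\kappa).\qquad∎$$

**Proof of Theorem 3.** We construct a linear distortion of a quadratic's gradient, and then hide it by a random rotation as in [23, 5].

*A polynomial inequality.* Let $\varphi=\arcsin\alpha$, and define the compact lens

$$\Sigma=\{1,\kappa\}\cup\Big\{\zeta\in\mathbb C:\ \Big|\arg\frac{\zeta-1}{\kappa-\zeta}\Big|\le\varphi\Big\}.$$

The function $\omega(\zeta)=\big(\frac{\zeta-1}{\zeta-\kappa}\big)^\gamma$ maps the complement of $\Sigma$ in the Riemann sphere conformally onto the right half-plane, with $\omega(\infty)=1$. Thus $\Psi=(1-\omega)/(1+\omega)$ has modulus below one, vanishes at infinity, and satisfies $\Psi(0)=\varrho$.

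Let $\mathcal P$ be the set of real polynomials $p$ of degree at most $N$ with $p(0)=1$. The maximum principle, applied to $p\Psi^N$, gives $\max_\Sigma|p|\ge\varrho^N$ for every $p\in\mathcal P$. By Sion's minimax theorem, some probability measure $\nu$ on $\Sigma$ satisfies

$$\int|p|^2\,d\nu\ge\varrho^{2N}\qquad\text{for all }p\in\mathcal P. \tag{12}$$

Only finitely many moments of $\nu$ appear in (12). By Carathéodory's theorem, we may assume that $\nu$ has finitely many atoms $\zeta_i$, with masses $\nu_i$.

*The distortion.* For $\zeta\in\Sigma$, the triangle with vertices $1,\zeta,\kappa$ has base angles summing to at most $\varphi<\pi/2$. Its angle at $\zeta$ is obtuse. Hence $|\zeta|\le\kappa$, and the perpendicular to $[1,\zeta]$ at $\zeta$ meets the base at a point $\tau\in[1,\kappa]$ with

$$|\zeta-\tau|\le\alpha(\tau-1)\le\alpha(1-1/\kappa)\,\tau.$$

For real $\zeta$, take $\tau=\zeta$.

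Let $T=\operatorname{diag}(\zeta_i)$, $A=\operatorname{diag}(\tau_i)$ and $x^\circ=(\sqrt{\nu_i})_i$. View the underlying complex space as a real Euclidean space $\mathbb R^n$. Then $A$ is symmetric with spectrum in $[1,\kappa]$, $\|x^\circ\|=1$, and

$$\|(T-A)x\|\le\alpha(1-1/\kappa)\|Ax\|\qquad\text{for all }x. \tag{13}$$

Let $V_k$ be the real span of $Tx^\circ,\dots,T^kx^\circ$, with $V_0=\{0\}$, and let $P_k$ be the orthogonal projection onto $V_k$. By (12), $\operatorname{dist}(x^\circ,V_N)\ge\varrho^N$.

If $V_{k+1}=V_k$ for some $k\le N$, then $V_k$ contains $Tx^\circ$ and is invariant under the invertible map $T$. It would then contain $x^\circ$, a contradiction. So there is an orthonormal basis $b_1,\dots,b_n$ with $V_k=\operatorname{span}(b_1,\dots,b_k)$ for $k\le N+1$.

*The oracle.* For a linear isometry $U:\mathbb R^n\to\mathbb R^d$, let $f$ be a quadratic with

$$\nabla f(w)=UA(U^\top w-x^\circ)+w-UU^\top w.$$

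Its minimizer is $w^*=Ux^\circ$. Set $\delta=\alpha\varrho^N/(8\kappa^2)$. Let $k(w)$ be the largest $i$ with $|\langle Ub_i,w\rangle|>\delta\|w\|/\sqrt n$, or zero if there is none. If $k(w)>N$, set $g(w)=\nabla f(w)$. Otherwise, with $k=k(w)$, set

$$g(w)=UT(P_kU^\top w-x^\circ)+w-UP_kU^\top w.$$

In the second case $\|(I-P_k)U^\top w\|\le\delta\|w\|$. Considering $\|w\|\le2$ and $\|w\|>2$ separately gives

$$\|\nabla f(w)\|\ge\|w-w^*\|\ge\max\{\varrho^N-\delta\|w\|,\ \|w\|-1\}\ge\frac{\varrho^N}4\max\{\|w\|,2\}. \tag{14}$$

By (13) and (14),

$$\|g(w)-\nabla f(w)\|\le\alpha(1-1/\kappa)\|\nabla f(w)\|+2\kappa\delta\|w\|\le\alpha\|\nabla f(w)\|.$$

So $g$ is a fixed map satisfying (2).

*Hiding the basis.* Draw $U$ uniformly at random and fix the algorithm's coins. We may assume that it makes exactly $N$ queries $w_1,\dots,w_N$, and we write $w_{N+1}$ for its output. If $k(w)<i$, then $g(w)$ can be computed from $w$ and $Ub_1,\dots,Ub_i$.

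Consider an auxiliary run that answers query $i$ by computing $k(w_i)$ from the indices below $i$ only. In that run, $w_i$ depends only on $Ub_1,\dots,Ub_{i-1}$. Given these vectors, each $Ub_l$ with $l\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Chebyshev's inequality and a union bound show that $k(w_i)<i$ for all $i\le N+1$, except with probability at most

$$\frac{(N+1)\,n^2}{\delta^2(d-N)}.$$

This is at most $1/10$ for large $d$. Outside the exceptional event, the auxiliary run and the real run agree, and (14) gives $\|\hat w-w^*\|\ge\varrho^N/2$. Averaging over the coins, some fixed $U$ proves the first claim.

*The threshold.* Take $\epsilon=1/(8\kappa^2)$, and truncate the algorithm after $N=\lfloor4C\sqrt\kappa\ln(1/\epsilon)\rfloor\le16C\sqrt\kappa\ln\kappa$ queries. By Markov's inequality, truncation occurs with probability at most $1/4$. On the hard instance for the truncated algorithm, the original algorithm therefore has gap at least $\varrho^{2N}/8$ with probability at least $1/2$.

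Since $f(0)-f(w^*)\le\kappa/2$, the assumed guarantee forces $\varrho^{2N}\le1/\kappa$. We also have $\ln(1/\varrho)\le2/(\kappa^\gamma-1)\le4\kappa^{-\gamma}$, so $N\ge\kappa^\gamma\ln\kappa/8$. It follows that $\kappa^{\gamma-1/2}\le128C$. Finally,

$$\gamma-\frac12=\frac{\varphi}{2(\pi-\varphi)}\ge\frac\alpha{2\pi},$$

which gives $\alpha\le2\pi\ln(128C)/\ln\kappa$. ∎
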